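# Learning Disjoint Closed Classes From Positive and Negative Examples: A Dichotomy Over Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The models of a Horn formula over a chain are closed under minimum, and other tractable kinds of formulas are characterized by other closure operations. A formula that merely fits a sample may say nothing about new data. We ask when closure makes generalization possible, assuming that the positive and the negative class are *both* closed. The two classes are disjoint but otherwise arbitrary, and they need not cover the space.

We answer this question for every fixed set of operations on a fixed finite domain. If the operations generate a cyclic operation, then any two disjoint closed classes of vectors of arity $\ell$ are separated by a circuit of size polynomial in $\ell$. A randomized offline algorithm finds such a circuit for a sample in expected polynomial time, so the classes are PAC learnable in polynomial time without queries. An online algorithm, which is not time-efficient, makes polynomially many mistakes. Without a cyclic operation, exponentially many examples or mistakes are necessary in the worst case. This is the borderline of the dichotomy for constraint satisfaction, but here it holds without complexity assumptions. We also determine for which operations a short list of if-then rules can always serve as the separator.

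**2012 ACM Subject Classification** Theory of computation → Machine learning theory; Theory of computation → Constraint and logic programming

**Keywords and phrases** Horn closure, finite domains, polymorphisms, cyclic operations, PAC learning, offline algorithms, online algorithms, communication complexity.

## 1 Introduction and Summary of Results

Valiant's model of learning [28] asks for hypotheses that predict unseen examples. Angluin, Frazier, and Pitt [2] learn Horn formulas in polynomial time with the help of membership queries. From examples alone, the task is at least as hard as learning DNF [23, 13]. Hermann and Salzer [20] consider examples over a chain $\{0,\dots,n-1\}$ and construct a consistent Horn formula, offline and online. Their formula has one clause for each negative example and comes with no guarantee outside the sample.

In a classification problem the two classes play the same role. If we expect if-then rules to describe one of them, we may expect this of the other one too. Both classes are then closed under minimum, and $\ell(n-1)$ Horn clauses suffice however large the sample is (Proposition 5). This resembles the separation of two convex hulls by a hyperplane. We ask which closure operations admit such a separation theorem, and whether the separator can be found efficiently.

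Earlier work on closure operations learns a single closed class against its complement. The algorithms of Dalmau and Jeavons [15] and of Bulatov, Chen, and Dalmau [11] were extended by Idziak et al. [22] to all algebras with few subpowers. Chen and Valeriote [14] showed, under cryptographic assumptions, that this is the limit for learning solutions of conjunctive queries. Even the minimum operation lies beyond it. For two closed classes, the Boolean Horn case is tied to decision lists by Eiter, Ibaraki, and Makino [16]. Seiffarth, Horváth, and Wrobel [26] separate sets in abstract closure systems, using calls to the closure operator. We know of no previous classification for two closed classes.

An operation $c$ of arity $p\ge2$ is *cyclic* if $c(x_1,x_2,\dots,x_p)=c(x_2,\dots,x_p,x_1)$. Every commutative binary operation is an example. We fix a finite domain and a set $\mathcal O$ of operations on it, and prove the following bounds for disjoint closed classes of arity $\ell$. The degrees of the polynomials depend on $\mathcal O$, and the lower bounds concern the worst pair of classes.

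| | $\mathcal O$ generates a cyclic operation | otherwise (Theorem 7) |
|---|---|---|
| size of a separating circuit | polynomial (Theorem 14) | $2^{\Omega(\ell)}$ |
| PAC learning without queries | polynomial time (Corollary 15) | $2^{\Omega(\ell)}$ examples |
| mistakes online, time unrestricted | polynomial (Theorem 16) | $2^{\Omega(\ell)}$ |
| bits exchanged to decide whether two closed sets meet | polynomial (Theorem 17) | $2^{\Omega(\ell)}$ |

By the theorem of Bulatov [10] and Zhuk [29], in the formulation of [4], a finite constraint language is tractable if it is preserved by a cyclic operation, and NP-complete otherwise. Our dichotomy has the same borderline, but its proof does not use that theorem. It has a consequence for each language preserved by a cyclic operation: an unsatisfiable conjunction of two instances has an interpolating circuit whose size is polynomial in the number of *shared* variables, however large the instances are.

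The main step is Theorem 12. For every distribution we find a vector $z$ that can be rebuilt efficiently, with constant probability, from a fresh sample. If the distribution lives on the positive class, then $z$ can never be rebuilt from negative examples. Exchanging the examples one at a time turns this difference into a weak classifier, which we boost. Shrinking domains to absorbing subalgebras or congruence classes is an idea from constraint satisfaction [4, 29]. Our point is that it can be carried out on samples in a constant number of stages.

## 2 Preliminaries

Let $D$ be a finite domain of cardinality $n$, and let $\mathcal O$ be a set of operations of positive arity on $D$. Both are fixed, and all hidden constants may depend on them. A *term operation* is a composition of operations from $\mathcal O$ and projections. Operations act on vectors coordinatewise. We write $x[i]$ for the $i$-th entry of a vector and $x[I]$ for its restriction to a set $I$ of coordinates. The *closure* $\langle X\rangle$ of $X\subseteq D^\ell$ consists of all values of term operations on vectors from $X$. The set $X$ is *closed* if $X=\langle X\rangle$.

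Circuits are Boolean, have fan-in two, and read domain values in binary. A polynomial-time procedure with hard-wired data can be converted into a circuit in polynomial time. We study the following problem.

**Problem:** LEARN_CLOSED_CLASSES
*Input:* Nonempty sets $T,F\subseteq D^\ell$ with the promise $\langle T\rangle\cap\langle F\rangle=\emptyset$.
*Output:* A circuit of size polynomial in $\ell$ alone that accepts $T$ and rejects $F$.

In the PAC and online models, the target is a pair of disjoint closed sets, and all examples come from their union. The target is thus a partial concept in the sense of [1].

We use the standard language of universal algebra [7]. An algebra is *idempotent* if $t(x,\dots,x)=x$ for all its operations. Singletons and congruence classes are then subalgebras. Subalgebras are nonempty, and a *factor* is a quotient of a subalgebra. A subalgebra of a product is *subdirect* if it projects onto every coordinate algebra.

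A subalgebra $C$ of $B$ *absorbs* $B$ if some term operation of arity at least two maps into $C$ every tuple over $B$ with at most one entry outside $C$. An algebra is *absorption-free* if no proper subalgebra absorbs it. An idempotent algebra is *affine* if it carries an abelian group such that $x-y+z$ is a term operation and every term operation has the form $\sum_j r_j(x_j)$. Here the $r_j$ are group endomorphisms whose sum is the identity.

We need four published results. All algebras in them are finite and idempotent.

▶ **Fact 1** ([4, Theorem 4.1] and [12]). *An algebra without a cyclic term operation has a two-element factor on which all operations are projections.*

▶ **Fact 2** (Absorption Theorem [4, Theorem 2.3]). *Let $P$ and $S$ be absorption-free algebras with a common cyclic term. If a subdirect subalgebra $Q$ of $P\times S$ is connected as a bipartite graph, then $Q=P\times S$.*

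▶ **Fact 3** ([21, 5]). *If $S$ has a cyclic term operation and the diagonal is a class of a congruence of $S^2$, then $S$ is affine.*

▶ **Fact 4** ([3], with [27]). *Let $A$ have a cyclic term operation and no affine factor with more than one element. Then two subalgebras of $A^\ell$ intersect whenever they have the same projections onto all sets of at most two coordinates.*

The algebras of Fact 4 are those of *bounded width*. The fact is the special case, for two constraints, of Barto's theorem that their nonempty $(2,3)$-minimal instances have solutions. We use it only in Section 8.

## 3 Horn Closure and Other Closures

We begin with the setting of [20]. The domain is the chain $\{0,\dots,n-1\}$, and $\mathrm{HC}(X)$ is the closure of $X$ under minimum. A Horn clause is a disjunction of literals $x_i\le d$ and at most one literal $x_i\ge d$. The next argument is the usual construction of a decision list [25, 16], and it serves as our model.

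▶ **Proposition 5.** *If $T$ and $F$ are nonempty and $\mathrm{HC}(T)\cap\mathrm{HC}(F)=\emptyset$, then some Horn formula with at most $\ell(n-1)$ clauses is satisfied by all of $T$ and by no vector of $F$.*

**Proof.** As long as examples of both signs remain, the minima of the two remaining sets differ in some coordinate $i$. Let $d$ be the smaller of the two values. The test $x_i\le d$ holds for some remaining examples, all of the same sign. Record the test with this sign and delete these examples. No test is used twice, so at most $\ell(n-1)$ tests are recorded.

For each negative test $x_i\le d$, form the disjunction of $x_i\ge d+1$ and all earlier positive tests. This clause is satisfied by $T$ and falsified by the examples that the test deleted. If negative examples remain at the end, add the disjunction of all positive tests. In that case some test was positive, so the bound still holds. ◀

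The proof works because the minimum is a vector on which two similar sets agree. General operations offer no such obvious vector. Before we look for a replacement, we reduce to idempotent operations in the usual way.

Choose a unary term operation $e$ with the smallest possible image $E$. After passing to a power, we have $e\circ e=e$. For a term operation $t$, the map $u_t(x)=e(t(x,\dots,x))$ permutes $E$, by the minimality of $E$. Its inverse on $E$ is one of its powers. Hence
$$t^\circ=u_t^{-1}\circ e\circ t$$
is an idempotent operation on $E$, and it is the restriction of a term operation of $\mathcal O$. Let $\mathbf E$ be the algebra on $E$ with all the operations $t^\circ$. For $v\in E^{\ell-|E|}$, let $\hat v\in D^\ell$ be $v$ followed by a fixed list of all elements of $E$.

▶ **Lemma 6.**
1. *$\mathcal O$ has a cyclic term operation if and only if $\mathbf E$ has one.*
2. *For $X\subseteq D^\ell$, the closure of $e(X)$ in $\mathbf E$ is contained in $\langle X\rangle$.*
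3. *If $U,V\subseteq E^{\ell-|E|}$ have disjoint closures in $\mathbf E$, then $\langle\hat U\rangle\cap\langle\hat V\rangle=\emptyset$.*

**Proof.** If $t$ is cyclic, so is $t^\circ$. If the restriction of $t$ to $E$ is cyclic, so is $t(e(x_1),\dots,e(x_p))$. This proves 1. Claim 2 holds because $e$ is a term operation and the operations of $\mathbf E$ are restrictions of term operations.

For 3, suppose that $t_1$ applied to vectors of $\hat U$ equals $t_2$ applied to vectors of $\hat V$. The last $|E|$ coordinates show that $u_{t_1}=u_{t_2}$ on $E$. So $t_1^\circ$ and $t_2^\circ$ also give equal values on these vectors, a contradiction. ◀

This already settles the negative side of the dichotomy.

▶ **Theorem 7.** *Suppose that $\mathcal O$ has no cyclic term operation. For $\ell>n$ there is a set $X\subseteq D^\ell$ of at least $2^{\ell-n}$ vectors such that disjoint subsets of $X$ always have disjoint closures. Hence, in the worst case, separating circuits have size $2^{\Omega(\ell)}$, PAC learning needs $2^{\Omega(\ell)}$ examples, and online learning incurs $2^{\Omega(\ell)}$ mistakes. Two parties must exchange $2^{\Omega(\ell)}$ bits to decide whether their closed sets intersect.*

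**Proof.** By Lemma 6 and Fact 1, $\mathbf E$ has a two-element factor on which all operations are projections. Choose representatives $b_0,b_1$ of its two elements, and let $X=\{\hat v\mid v\in\{b_0,b_1\}^{\ell-|E|}\}$. Every subset of a power of this factor is closed. So Lemma 6(3) proves the first claim.

Every labelling of $X$ is therefore realized by a target. The bound on circuits follows by counting, and the bounds on learning are the standard ones for a shattered set [6, 24]. Finally, the closures of two subsets of $X$ intersect exactly when the subsets do. This embeds set disjointness on $|X|$ elements. ◀

## 4 Constructing Vectors in a Closure

In this section and the next we fix an idempotent cyclic operation $c$ on $E$. Closures, subalgebras, and term operations refer to $c$ alone.

For each subalgebra $B$ of $E$ with $|B|\ge2$ we make the following choices.

- If $B$ has a proper absorbing subalgebra, we fix one and call it $C_B$. By adding dummy arguments, we may assume that all these absorptions are witnessed by term operations of one arity $k\ge3$. If there are none, we put $k=3$.
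- If $B$ is absorption-free, we fix a maximal proper congruence $\theta_B$ and put $S_B=B/\theta_B$. This algebra is simple. It is also absorption-free, since the preimage of an absorbing subalgebra is absorbing.

The next lemma is a known consequence of the Absorption Theorem (see [7]). We include its proof.

▶ **Lemma 8.** *Let $S=S_B$, let $N$ be a nonempty set of coordinates, and let $Q$ be a subdirect subalgebra of $S^N$.*
1. *$Q$ is isomorphic to $S^d$ for some $1\le d\le|N|$. Hence a chain of subdirect subalgebras of $S^N$ has at most $|N|$ members.*
2. *If $S$ is not affine, then there is a set $N_0\subseteq N$ such that $Q$ projects onto $S^{N_0}$, and every other coordinate is a bijective function of one coordinate in $N_0$.*

**Proof.** We first note that every power $S^d$ is absorption-free. Indeed, let $U$ absorb $S^d$. Its first projection absorbs $S$ and so equals $S$. Each fibre $\{y\mid(a,y)\in U\}$ absorbs $S^{d-1}$ by idempotence, and so equals $S^{d-1}$ by induction.

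We prove 1 by induction on $|N|$, the case $|N|=1$ being trivial. Pick a coordinate $j$ and let $P$ be the projection of $Q$ onto the other coordinates. By induction $P$ is isomorphic to a power of $S$, so it is absorption-free. Connectedness in the bipartite graph $Q\subseteq P\times S$ induces a congruence on $S$, which is either equality or total. By Fact 2 we obtain:

$(*)$ either coordinate $j$ is a function of the others on $Q$, or $Q=P\times S$.

In both cases claim 1 follows.

For 2, statement $(*)$ shows that each binary projection of $Q$ is either $S^2$ or the graph of a bijection. Being related by a bijection is an equivalence on $N$. Let $N_0$ be a set of representatives.

Suppose that $Q$ does not project onto $S^{N_0}$, and take a minimal subset of $N_0$ on which the projection is not full. It has at least three coordinates, and by $(*)$ each of them is a function of the others. Fix all but three of them to a constant. We obtain a subalgebra of $S^3$ in which any two coordinates take all pairs of values and determine the third. This is the graph of a homomorphism $\psi\colon S^2\to S$ that is bijective in each argument.

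For $a\in S$, the set $\psi^{-1}(a)$ is the graph of an automorphism $\sigma$. The homomorphism $(x,y)\mapsto\psi(x,\sigma(y))$ has the diagonal as the preimage of $a$. By Fact 3, $S$ is affine, a contradiction. ◀

A closure can be exponentially large, so we cannot list it. However, for a constant $q$ there are only finitely many $q$-ary term operations on $E$. The closure of $q$ vectors therefore has constant size and can be listed in time $O(\ell)$. We exploit this by divide and conquer, as in the efficient Baker–Pixley interpolation of [13, Proposition 3.1].

Fix a constant $q$ and a set $J$ of coordinates. A *task* assigns to each $I\subseteq J$ a condition on $q$-tuples of vectors. The condition depends only on the entries in $I$ and is decidable in polynomial time. A tuple that satisfies it *solves* $I$.

The task is *mergeable* on $Y$ if the following holds for every partition of a set $I\subseteq J$ into nonempty parts $I_1,\dots,I_k$. Given tuples from $\langle Y\rangle$ that solve $I\setminus I_1,\dots,I\setminus I_k$, the closure of their members contains a tuple that solves $I$.

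**Algorithm 1** Interpolate

*Input:* Nonempty set $Y\subseteq E^\ell$, a task, and a set $I\subseteq J$.
*Output:* A tuple from $\langle Y\rangle$ that solves $I$, or $\bot$.

```
1: function INTERPOLATE(Y, I)
2:     if |I| < k then
3:         X ← one vector y ∈ Y for each occurring value of y[I]
4:     else
5:         split I into I_1, ..., I_k, with sizes differing by at most one
6:         X ← all members of INTERPOLATE(Y, I ∖ I_a) for a = 1, ..., k
7:                                      ▷ Return ⊥ if one of the calls does.
8:     return a tuple from ⟨X⟩ that solves I, or ⊥ if there is none
```

▶ **Lemma 9.** *Algorithm 1 runs in polynomial time. If the task is mergeable on $Y$, and $\langle Y\rangle$ contains a solution for every $I\subseteq J$ with $|I|<k$, then it finds a solution for $J$.*

**Proof.** The set $X$ always has constant size. Each part on line 5 has at least $|I|/(2k)$ elements. So the recursion has depth $O(\log\ell)$ and makes $\ell^{O(1)}$ calls.

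On line 3, the sets $\langle X\rangle$ and $\langle Y\rangle$ have the same projection onto $I$, so the base cases succeed. The other calls succeed by induction, since the task is mergeable. ◀

Suppose that $B$ is absorption-free and that the vectors of $Y$ have their entries on $N$ in $B$. We write $[y]$ for the image of such a vector in $S_B^N$, and $[Y]$ for the image of $\langle Y\rangle$.

▶ **Lemma 10.** *Let $Y\subseteq E^\ell$ be nonempty, with $y[N]\in B^N$ for all $y\in Y$.*
1. *Let $B$ have the absorbing subalgebra $C=C_B$, and let $J\subseteq N$. Suppose that, for every $I\subseteq J$ with $|I|<k$, the projection of $\langle Y\rangle$ onto $I$ meets $C^I$. Then we can find $u\in\langle Y\rangle$ with $u[J]\in C^J$ in polynomial time.*
2. *Let $B$ be absorption-free, let $[Y]$ be subdirect, and let $[z]\in[Y]$. Then we can find $u\in\langle Y\rangle$ with $[u]=[z]$ in polynomial time.*

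*If the respective hypothesis on $\langle Y\rangle$ fails, the procedure returns either such a vector $u$ or $\bot$.*

**Proof.** For 1, use the task "$u[I]\in C^I$" with $q=1$. Given solutions for the sets $I\setminus I_a$, apply the $k$-ary absorbing operation to them. In each coordinate of $I$, at most one argument lies outside $C$. So the task is mergeable, and Lemma 9 applies.

For 2, put $S=S_B$, and assume first that $S$ is not affine. A tuple $(u,v_1,\dots,v_{|S|})$ solves $I$ if, at each coordinate $i\in I$, the entry $u[i]$ is congruent to $z[i]$ and the entries $v_j[i]$ meet all classes of $\theta_B$.

By Lemma 8(2), a subdirect subalgebra $Q$ of $S^I$ has two properties. It contains every vector that agrees with some member of $Q$ on each set of at most two coordinates. It also contains $|S|$ vectors that together take all values in every coordinate, namely those that are constant on $N_0$. The second property shows that $\langle Y\rangle$ contains a solution for every $I\subseteq N$.

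Now take solutions for the sets $I\setminus I_a$. Since $k\ge3$, any two coordinates of $I$ lie together in one of these sets. The image in $S^I$ of the closure of the given solutions is therefore subdirect, and by the first property it contains the image of $z$. By the second property the closure contains a solution for $I$. So the task is mergeable, and Lemma 9 applies.

Assume next that $S$ is affine, and let $p$ be a prime dividing $|S|$. The cosets of the proper subgroup $pS$ form a congruence. Since $S$ is simple, $pS=0$, and $S^N$ is a vector space over $\mathbb F_p$. Fix $y_0\in Y$. Let $W$ consist of the vectors $b(y,y_0)$, where $y\in Y$ and $b$ is a binary term operation.

Suppose that a term operation $t$ acts on $S$ as $\sum_jr_j(x_j)$. Put $b_j(x,y)=t(y,\dots,y,x,y,\dots,y)$, with $x$ in position $j$. Then
$$[t(y_1,\dots,y_m)]-[y_0]=\sum_j r_j([y_j]-[y_0])=\sum_j\bigl([b_j(y_j,y_0)]-[y_0]\bigr).$$
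Hence $[z]-[y_0]$ is a linear combination of the vectors $[w]-[y_0]$ with $w\in W$. We find its coefficients by Gaussian elimination. Let $f$ be a term operation that acts on $S$ as $x-y+z$. Starting with $u=y_0$, we perform $u\leftarrow f(u,y_0,w)$ for each $w$ as often as its coefficient prescribes. The result satisfies $[u]=[z]$.

All three procedures only apply term operations to vectors of $Y$, and they can check their output. ◀

## 5 Ensuring a Common Vector

We now show that independent samples from one distribution can be made to produce the same vector. Fixing the coordinates one after another would multiply the sample size by a constant for each coordinate. Instead, each stage shrinks *all* coordinates that have a given domain. The number of stages is then independent of $\ell$.

Let $\rho$ be a distribution on $E^\ell\cup\{\bot\}$, where $\bot$ stands for failure. The *domain* $\mathrm{dom}_i(\rho)$ is the subalgebra generated by the $i$-th entries of the vectors in the support of $\rho$.

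A *combiner* is a circuit $G$ whose arguments are vectors or $\bot$. It returns $\bot$ or a vector in the closure of those arguments that are vectors. We write $G(\rho)$ for the distribution of its output on independent arguments drawn from $\rho$. Clearly $\mathrm{dom}_i(G(\rho))\subseteq\mathrm{dom}_i(\rho)$.

A *pattern* is an assignment of values to a nonempty set of fewer than $k$ coordinates. There are $L=O(\ell^{k-1})$ patterns. Rare patterns are an obstacle, because two samples need not agree on them, so we first filter them out.

Fix a constant $0<\delta<1$ and put $\eta=1/(12L)$. Let $m_0$ be the least integer with
$$L\exp(-\eta m_0)+\frac{\ell}{m_0+1}\le\frac{\delta}{12},\tag{1}$$
and put $m=2m_0$. This number is polynomial in $\ell$.

**Algorithm 2** Remove One Domain

*Input:* Samples from $\rho$, and a subalgebra $B$ with $|B|\ge2$.
*Output:* A combiner $G$ with $16m$ arguments.

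```
 1: function REMOVE_DOMAIN(ρ, B)
 2:     allow all patterns
 3:     repeat
 4:         H ← the set of vectors that show no forbidden pattern
 5:         for each allowed pattern π, estimate ρ(x ∈ H and x shows π) within η
 6:         forbid one allowed pattern with estimate below 2η, if there is one
 7:     until this iteration has forbidden no pattern
 8:     N ← {i | the allowed values at coordinate i generate B}
 9:     if B has a proper absorbing subalgebra then
10:         J ← a maximal subset of N such that, for all nonempty I ⊆ J with
                |I| < k, the closure of the allowed patterns on I meets C_B^I
11:         goal ← "u[J] ∈ C_B^J"
12:     else
13:         draw z from ρ conditioned on H
14:         goal ← "[u] = [z]"
15:     return the circuit G that keeps its first m arguments lying in H and
            searches their closure, by Lemma 10, for a vector u meeting the
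            goal                       ▷ G returns ⊥ if either step fails.
```

The set $H$ is represented by its forbidden patterns and does not contain $\bot$. If $N$ is empty, the goal is vacuous, and $G$ returns the first argument that it keeps.

▶ **Lemma 11.** *Algorithm 2 runs in polynomial time. Suppose that $\rho(\bot)\le1/2$ and that no domain of $\rho$ properly contains $B$. Then, with probability at least $1-\delta$, the distribution $\rho'=G(\rho)$ satisfies $\rho'(\bot)\le1/2$ and $\mathrm{dom}_i(\rho')\ne B$ for all $i$.*

**Proof.** The loop has at most $L+1$ iterations. By Hoeffding's inequality, $O(\eta^{-2}\log(L/\delta))$ fresh samples per iteration make all estimates correct with probability at least $1-\delta/3$. We assume that they are correct.

Forbidding a pattern removes mass less than $3\eta$, so $\rho(H)\ge1/2-3\eta L=1/4$. Let $\nu$ be $\rho$ conditioned on $H$. Under $\nu$, forbidden patterns do not occur, and every allowed pattern has probability at least $\eta$. In particular $N=\{i\mid\mathrm{dom}_i(\nu)=B\}$.

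Call a sample from $\nu$ *complete* if it shows all allowed patterns. A sample of size $m_0$ is incomplete with probability at most $L\exp(-\eta m_0)$.

On average, at most $4m$ draws from $\rho$ yield $m$ vectors in $H$. By Markov's inequality, $G$ has too few such arguments with probability at most $1/4$. Otherwise the arguments that it keeps form an independent sample $Y$ from $\nu$. We show that the search in $\langle Y\rangle$ fails with probability at most $1/4$, and that $\mathrm{dom}_i(\rho')\subsetneq B$ for all $i\in N$.

*First case: $B$ has the absorbing subalgebra $C=C_B$.* The condition on line 10 is inherited by subsets, so a greedy pass finds $J$. If $Y$ is complete, then Lemma 10(1) applies and the search succeeds. By (1), it fails with probability less than $1/4$.

Let $K$ be the closure of the support of $\nu$. Its projection onto a set of fewer than $k$ coordinates is the closure of the allowed patterns there. Every output vector lies in the subalgebra
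$$K_J=\{u\in K\mid u[J]\in C^J\}.$$
For $i\in J$, the $i$-th projection of $K_J$ is contained in $C$. For $i\in N\setminus J$ it is disjoint from $C$, since otherwise $J\cup\{i\}$ would satisfy the condition on line 10. In both cases this projection is a proper subalgebra of $B$, and it contains $\mathrm{dom}_i(\rho')$.

*Second case: $B$ is absorption-free.* We may assume that $N\neq\emptyset$. We implement line 13 by a constant number of trials, which fail with probability at most $\delta/3$. If they fail, we return the constant combiner $\bot$.

Write $Y=(Y_0,y_1,\dots,y_{m_0})$, where $Y_0$ has $m_0$ members, and put $y_{m_0+1}=z$. Fix a complete $Y_0$. Then $[Y_0]$ is subdirect, and so are all the sets $Q_j=[Y_0\cup\{y_1,\dots,y_j\}]$. By Lemma 8(1), the event $[y_{j+1}]\notin Q_j$ happens for at most $\ell$ indices $j$. Its probability does not increase with $j$. Hence
$$\Pr\bigl([z]\notin[Y]\bigr)\le\frac{\ell}{m_0+1}.$$
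By (1) and Lemma 10(2), the search fails with probability at most $\delta/12$ over the joint choice of $z$ and $Y$. By Markov's inequality, with probability at least $1-\delta/3$ the vector $z$ is such that the search fails for at most a quarter of the samples $Y$.

For $i\in N$, every output vector has its $i$-th entry in the $\theta_B$-class of $z[i]$. This class is a proper subalgebra of $B$.

In both cases $\rho'(\bot)\le1/4+1/4$. It remains to consider $i\notin N$. If $\mathrm{dom}_i(\rho')=B$, then $B\subsetneq\mathrm{dom}_i(\nu)\subseteq\mathrm{dom}_i(\rho)$, contrary to the hypothesis. The three failure probabilities of the algorithm add up to at most $\delta$. ◀

Removing the subalgebras from the largest to the smallest leaves only singletons.

▶ **Theorem 12.** *Let $c$ be an idempotent cyclic operation on $E$. There are a polynomial $M=M(\ell)$ and a randomized polynomial-time algorithm that, given samples from any distribution $\mu$ on $E^\ell$, outputs a vector $z$ and a circuit $\Gamma$ with the following properties.*
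1. *If $\Gamma$ accepts $(y_1,\dots,y_M)$, then $z\in\langle\{y_1,\dots,y_M\}\rangle$.*
2. *With probability at least $1/2$, the circuit $\Gamma$ accepts $M$ independent samples from $\mu$ with probability at least $1/2$.*

**Proof.** The case $|E|=1$ is trivial. Otherwise, list the subalgebras with at least two elements as $B_1,\dots,B_r$, in order of non-increasing size, and put $\delta=1/(4r)$. Let $\rho_0=\mu$. For $j=1,\dots,r$, run Algorithm 2 on $\rho_{j-1}$ and $B_j$ to obtain $G_j$, and let $\rho_j=G_j(\rho_{j-1})$. Since $r$ is constant, a sample from $\rho_j$ costs polynomial time and polynomially many samples from $\mu$.

We claim that, as long as all stages succeed, no domain of $\rho_j$ is among $B_1,\dots,B_j$. Assume this for $j-1$. A subalgebra properly containing $B_j$ comes earlier in the list, so Lemma 11 applies and excludes $B_j$. If a domain of $\rho_j$ were $B_a$ with $a<j$, then the corresponding domain of $\rho_{j-1}$ would contain $B_a$. It would thus be among $B_1,\dots,B_a$, which is impossible.

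With probability at least $3/4$ all stages succeed. Then all domains of $\rho_r$ are singletons, so $\rho_r$ gives probability at least $1/2$ to a single vector $z$ and the rest to $\bot$. Two draws from $\rho_r$ reveal $z$ with probability at least $3/4$.

Composing $G_1,\dots,G_r$ in a tree gives a combiner $G$ with $M=(16m)^r$ arguments and $G(\mu)=\rho_r$. Let $\Gamma$ accept if $G$ returns $z$. If no vector was drawn, choose $z$ arbitrarily and let $\Gamma$ reject everything. Property 1 holds because $G$ is a combiner, and property 2 holds because $(3/4)^2>1/2$. ◀

## 6 Learning Closed Classes Offline

The circuit $\Gamma$ distinguishes a whole sample of one class from a whole sample of another. To classify a single vector, we use the hybrid argument from cryptography [18].

It costs nothing to treat $s\ge2$ sets at once. They may even overlap, provided that no vector lies in all their closures. For a circuit $g$, let $\mu(g)$ be the probability that it accepts a vector drawn from $\mu$. Put $\alpha=1/(4M)$.

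▶ **Lemma 13.** *Let $\mu_1,\dots,\mu_s$ be distributions on $E^\ell$ such that the closures of their supports under $c$ have no common vector. Given samples, a polynomial-time algorithm finds, with probability at least $\alpha/(2s)$, an index $j\ne1$ and a circuit $g$ of size polynomial in $\ell$ with $\mu_1(g)-\mu_j(g)\ge\alpha$.*

**Proof.** Apply Theorem 12 to $\mu_1$. With probability at least $1/2$ we obtain a circuit $\Gamma$ that accepts samples from $\mu_1$ with probability at least $1/2$. Then $z$ lies in the closure of the support of $\mu_1$. So for some $j\ne1$ it lies outside the closure of the support of $\mu_j$. We guess this $j$ with probability at least $1/s$.

Let $p_a$ be the probability that $\Gamma$ accepts when its first $a$ arguments come from $\mu_1$ and the others from $\mu_j$. Then $p_0=0$ and $p_M\ge1/2$.

Choose $a\in\{1,\dots,M\}$ uniformly. Hard-wire samples from $\mu_1$ into the positions before $a$, and samples from $\mu_j$ into the positions after $a$. Let $g$ be the resulting circuit in the remaining argument. The expectation of $\mu_1(g)-\mu_j(g)$ is $(p_M-p_0)/M\ge2\alpha$. This difference never exceeds 1, so it is at least $\alpha$ with probability at least $\alpha$. ◀

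We amplify this advantage by boosting [17], in the multiclass form that rules out one label (compare [9]). The aim is a circuit $h$ with $h(x)\ne j$ for all $x\in T_j$. Given weights on the pairs $(x,j)$ with $x\in T_j$, the *loss* of $h$ is the normalized weight of the pairs with $h(x)=j$. Put
$$\gamma=\frac{\alpha}{2s^2},\qquad\tau=\left\lceil\frac{2\ln(sn^\ell)}{\gamma^2}\right\rceil.$$

**Algorithm 3** Learn Closed Classes

*Input:* Nonempty sets $T_1,\dots,T_s\subseteq E^\ell$ whose closures under $c$ have no common vector.
*Output:* A circuit $h$ with values in $\{1,\dots,s\}$ such that $h(x)\ne j$ for all $x\in T_j$.

```
 1: function LEARN_CLOSED_CLASSES(T_1, ..., T_s)
 2:     give weight 1 to each pair (x, j) with x ∈ T_j
 3:     for t ← 1 to τ do
 4:         w_j ← normalized total weight of the pairs with label j, for all j
 5:         μ_j ← distribution on T_j proportional to the weights, for all j
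 6:         if w_j ≤ 1/s − γ for some j then
 7:             h_t ← the constant j
 8:         else
 9:             repeat
10:                 (j, g) ← output of Lemma 13 for μ_1, ..., μ_s
11:             until μ_1(g) − μ_j(g) ≥ α        ▷ Evaluated exactly.
12:             h_t(x) ← j if g accepts x, and 1 otherwise
13:         multiply by 1 + γ the weight of each pair (x, j) with h_t(x) = j
14:     return h, where h(x) is a most frequent value among h_1(x), ..., h_τ(x)
```

▶ **Theorem 14.** *Let $\mathcal O$ have a cyclic term operation. Let $T_1,\dots,T_s\subseteq D^\ell$ be nonempty sets with $\langle T_1\rangle\cap\dots\cap\langle T_s\rangle=\emptyset$. A randomized algorithm constructs a circuit $h\colon D^\ell\to\{1,\dots,s\}$ such that $h(x)\ne j$ for all $j$ and all $x\in T_j$. The size of $h$ is polynomial in $\ell$ and $s$, and the expected running time is polynomial in the size of the input.*

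*In particular, LEARN_CLOSED_CLASSES is solvable in expected polynomial time.*

**Proof.** By Lemma 6, $\mathbf E$ has a cyclic term operation $c$, and the closures of the sets $e(T_j)$ under $c$ have no common vector. We run Algorithm 3 on these sets and compose its output with $e$.

Each $h_t$ has loss at most $1/s-\gamma$. This is clear on line 7. On line 12, all $w_i$ exceed $1/s-\gamma$, so all are below $1/s+s\gamma$. The loss is then
$$w_1(1-\mu_1(g))+w_j\mu_j(g)\le\Bigl(\frac1s+s\gamma\Bigr)(1-\alpha)\le\frac1s-\frac{\alpha}{2s}\le\frac1s-\gamma.$$

There are at most $sn^\ell$ pairs, so the final total weight is at most $sn^\ell\exp(\gamma\tau(1/s-\gamma))$. Suppose that some pair $(x,j)$ has $h_t(x)=j$ in at least $\tau/s$ rounds. Its weight is then at least $\exp((\gamma-\gamma^2/2)\tau/s)$. Comparing the two bounds gives
$$\gamma^2\tau\Bigl(1-\frac1{2s}\Bigr)\le\ln(sn^\ell),$$
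which contradicts the choice of $\tau$. So for every pair $(x,j)$, the label $j$ is not a most frequent value at $x$.

The circuit $h$ consists of $\tau$ circuits of polynomial size and a vote. The weights are rational numbers of polynomial length, so we can sample from each $\mu_j$ in expected polynomial time. By Lemma 13, the loop on lines 9 to 11 has at most $2s/\alpha$ iterations in expectation.

For the last claim take $T_1=T$ and $T_2=F$, and accept $x$ if $h(x)=2$. ◀

The size of the circuit does not depend on the number of examples, which is what generalization requires. The second claim below says that the closure has a polynomial Radon number.

▶ **Corollary 15.** *Let $\mathcal O$ have a cyclic term operation.*
1. *Pairs of disjoint closed subsets of $D^\ell$ are PAC learnable by circuits, under every distribution on their union. Error $\varepsilon$ and confidence $1-\delta$ are achieved in time polynomial in $\ell$, $1/\varepsilon$, and $\log(1/\delta)$.*
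2. *There is a polynomial $\lambda$ such that every set of more than $\lambda(\ell)$ vectors splits into two parts whose closures intersect.*

**Proof.** Let $\mathcal V$ be the set of circuits within the size bound of Theorem 14 for $s=2$, including the constants. Then $\log_2|\mathcal V|\le\lambda(\ell)$ for a polynomial $\lambda$.

The positive and the negative examples of any sample have disjoint closures. So Theorem 14 gives a consistent member of $\mathcal V$, and a constant does so if only one sign occurs. By the bound for finite hypothesis classes [6], $O((\lambda(\ell)+\log(1/\delta))/\varepsilon)$ examples suffice. Restarting overlong runs turns the expected running time into a worst-case bound.

For 2, suppose that all partitions of $X$ have disjoint closures. Then $\mathcal V$ realizes all labellings of $X$, so $2^{|X|}\le|\mathcal V|$. ◀

Several pairwise disjoint closed classes can be learned in the same way. We train a circuit for each pair of classes and predict the class that wins all its comparisons.

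## 7 Learning Closed Classes Online

Suppose now that an adversary presents vectors of the two classes one by one, and that the learner must predict each label before it is revealed. Theorem 14 applies to the full classes, however large they are. So a single small circuit is correct on all vectors that can ever arrive.

▶ **Theorem 16.** *If $\mathcal O$ has a cyclic term operation, then pairs of disjoint closed subsets of $D^\ell$ can be learned online with $\ell^{O(1)}$ mistakes. The algorithm may take exponential time.*

**Proof.** Run the halving algorithm [24] on the set $\mathcal V$ from the proof of Corollary 15. It predicts by the majority of the circuits that have been correct so far. Each mistake removes at least half of them, and the circuit that separates the full classes is never removed. ◀

The same idea applies when the data is distributed. Each of $s$ parties holds a closed set $R_j\subseteq D^\ell$, and they communicate by broadcast to decide whether the sets have a common vector. For convex sets and two parties, this problem is studied in [8].

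▶ **Theorem 17.** *If $\mathcal O$ has a cyclic term operation, then $s$ parties can decide deterministically whether $R_1\cap\dots\cap R_s=\emptyset$ by exchanging a number of bits polynomial in $\ell$ and $s$. Local computation is unrestricted.*

**Proof.** The parties first report whether one of the sets is empty. If none is, they maintain a common set $\mathcal V$. Initially it contains all circuits with values in $\{1,\dots,s\}$ within the size bound of Theorem 14.

Let $\bar h(x)$ be the least of the most frequent values of these circuits at $x$. In each round, the first party $j$ that has some $x\in R_j$ with $\bar h(x)=j$ announces this vector. All circuits $h$ with $h(x)=j$ are then deleted.

If no party has such a vector, the intersection is empty, because a common vector $x$ would be available to party $\bar h(x)$. If $\mathcal V$ becomes empty, the intersection is nonempty, because otherwise the circuit of Theorem 14 would have survived.

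Each round deletes at least a $1/s$ fraction of $\mathcal V$. So there are polynomially many rounds, each of $O(\ell+s)$ bits. ◀

For an application, let $\mathcal O$ be the set of operations that preserve a constraint language, and assume that one of them is cyclic. The solutions of an instance, projected onto $\ell$ of its variables, form a closed set. So parties holding instances with $\ell$ shared variables and arbitrarily many private ones can decide their joint satisfiability with polynomial communication. For two jointly unsatisfiable instances, Theorem 14 gives the interpolating circuit mentioned in Section 1.

## 8 Explaining Closed Classes by Rules

A circuit predicts, but it hardly explains. We therefore ask when the separator can have the form used in Proposition 5.

A *rule* consists of a conjunction of conditions $x_i\in U$, with $U\subseteq D$, and a label. A *rule list* assigns to a vector the label of the first rule that it satisfies. The last rule has no conditions. The positive half of the next theorem combines Fact 4 with known algorithms for decision lists.

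▶ **Theorem 18.** *Let $\mathcal O$ have a cyclic term operation.*
1. *Suppose that $\mathbf E$ has no affine factor with more than one element. Then any two sets with disjoint closures are separated by a list of $O(\ell^2)$ rules with at most two conditions each. Such a list can be found offline in polynomial time, and the classes can be learned online with $O(\ell^4)$ mistakes and polynomial time per example.*
2. *Otherwise, for all large $\ell$, there are sets $T,F\subseteq D^\ell$ with disjoint closures such that every separating list has $2^{\Omega(\ell)}$ rules.*

**Proof.** For 1, consider the examples that remain, and suppose that both signs occur. Some assignment to at most two coordinates occurs in examples of one sign only. Otherwise the closures in $\mathbf E$ of the images of the two sets under $e$ would have the same unary and binary projections. They would intersect by Fact 4, contrary to Lemma 6(2).

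Append the corresponding rule and delete the examples that it matches. No assignment is used twice, so there are $O(\ell^2)$ rules. Applied to the full classes, this shows that the target agrees with a decision list over $O(\ell^2)$ fixed tests. Such lists are learned online in polynomial time, with a number of mistakes quadratic in the number of tests [19].

For 2, let $S$ be an affine factor with $|S|\ge2$. Identify its elements with fixed representatives in $E$, choose $a\ne0$ in $S$, and put $d=\ell-|E|$. Define
$$T=\Bigl\{\hat v\Bigm|v\in S^d,\ \sum_iv[i]=0\Bigr\},\qquad F=\Bigl\{\hat v\Bigm|v\in S^d,\ \sum_iv[i]=a\Bigr\}.$$
Idempotent affine operations preserve each of the two equations. By Lemma 6(3), $T$ and $F$ have disjoint closures.

Restrict a separating list to the vectors $\hat v$ with $v\in S^d$, and discard the rules that none of them satisfies. Call a rule *wide* if it excludes a value in at least $d/4$ coordinates of $v$. Fix each coordinate of $v$ independently, with probability $1/2$, to a uniformly random value. A wide rule remains satisfiable with probability at most
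$$\kappa=\Bigl(1-\frac1{2|S|}\Bigr)^{d/4}.$$
With probability at least $1/2$, at least $d/2$ coordinates remain free. If the list has fewer than $1/(2\kappa)$ rules, then some outcome leaves that many coordinates free and makes every wide rule unsatisfiable.

The first rule that is still satisfiable then puts no condition on some free coordinate. Varying this coordinate gives a vector of $T$ and a vector of $F$ that both receive the label of this rule. This is a contradiction. ◀

## 9 Concluding Remarks

For two disjoint closed classes over a fixed finite domain, there are three levels. Under bounded width, which includes the Horn closure, short lists of if-then rules separate the classes. With a cyclic operation and a nontrivial affine factor, the classes are still PAC learnable in polynomial time, but rule lists may have to be exponentially long. Without a cyclic operation, polynomially many examples do not suffice for any learner.

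Three questions remain open. We do not know whether the online algorithm can be made time-efficient for all operations at the middle level. We do not know whether the degrees of the polynomials can be made independent of $\mathcal O$. Finally, Algorithm 3 relies on the disjointness of the closures but does not test it. For idempotent operations and a single negative example, such a test is the subpower membership problem, which our method does not solve.

## References

1. Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In *Proceedings FOCS*, 2021.
2. Dana Angluin, Michael Frazier, and Leonard Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.
3. Libor Barto. The collapse of the bounded width hierarchy. *Journal of Logic and Computation*, 26(3):923–943, 2016.
4. Libor Barto and Marcin Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science*, 8(1), 2012.
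5. Libor Barto, Marcin Kozik, and David Stanovský. Mal'tsev conditions, lack of absorption, and solvability. *Algebra Universalis*, 74:185–206, 2015.
6. Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
7. Zarathustra Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.
8. Mark Braverman, Gillat Kol, Shay Moran, and Raghuvansh R. Saxena. Near optimal distributed learning of halfspaces for two parties. In *Proceedings COLT*, 2021.
9. Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. Multiclass boosting: simple and intuitive weak learning criteria. In *Proceedings NeurIPS*, 2023.
10. Andrei A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proceedings FOCS*, 2017.
11. Andrei A. Bulatov, Hubie Chen, and Víctor Dalmau. Learning intersection-closed classes with signatures. *Theoretical Computer Science*, 382(3):209–220, 2007.
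12. Andrei A. Bulatov and Peter Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, Technische Universität Dresden, 2001.
13. Balder ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
14. Hubie Chen and Matthew Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20, 2019.
15. Víctor Dalmau and Peter Jeavons. Learnability of quantified formulas. *Theoretical Computer Science*, 306:485–511, 2003.
16. Thomas Eiter, Toshihide Ibaraki, and Kazuhisa Makino. Decision lists and related Boolean functions. *Theoretical Computer Science*, 270:493–524, 2002.
17. Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.
18. Shafi Goldwasser and Silvio Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28(2):270–299, 1984.
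19. David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.
20. Miki Hermann and Gernot Salzer. Learning Horn formulas from positive and negative examples over chains by offline and online algorithms. Manuscript.
21. David Hobby and Ralph McKenzie. *The Structure of Finite Algebras*. American Mathematical Society, 1988.
22. Paweł Idziak, Petar Marković, Ralph McKenzie, Matthew Valeriote, and Ross Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39(7):3023–3037, 2010.
23. Michael Kearns, Ming Li, Leonard Pitt, and Leslie G. Valiant. On the learnability of Boolean formulae. In *Proceedings STOC*, 1987.
24. Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
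25. Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.
26. Florian Seiffarth, Tamás Horváth, and Stefan Wrobel. Maximal closed set and half-space separations in finite closure systems. In *Proceedings ECML PKDD*, 2019.
27. Matthew Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canadian Journal of Mathematics*, 61(2):451–464, 2009.
28. Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
29. Dmitriy Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
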